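# A short proof of the Burke–Eaton regularity theorem for max root functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Eaton proved that the maximum of a convex function $f:\mathbb C\to\mathbb R$ over the roots of a polynomial of degree $n$ is subdifferentially regular, provided that at each active root $f$ is twice continuously differentiable with nonzero gradient, and $f$ is quadratic or has positive definite Hessian there. We give a short, self-contained proof. It rests on the sum of the squares of the roots and on one explicit perturbation of a quadratic factor. Convexity can be weakened to continuity, and the quadratic or positive definite condition can be dropped. We also recover the regularity of the radius mapping at every polynomial of degree $n$.

*Keywords:* max root functions; subdifferential regularity; subderivative; polynomial abscissa; polynomial radius.

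## 1. Introduction

Write $\mathcal P^n$ for the complex polynomials of degree at most $n$, and $\mathcal M^n$ for the open subset of those of degree exactly $n\ge1$. A continuous function $f:\mathbb C\to\mathbb R$ generates the *max root function*
$$\mathbf f(p)=\max\{f(\lambda)\mid p(\lambda)=0\}$$
on nonconstant polynomials. Roots that attain the maximum are called *active*. The choices $f=\operatorname{Re}$ and $f=|\cdot|$ give the abscissa $\mathbf a$ and the radius $\mathbf r$, which measure the stability of linear systems in continuous and discrete time. Such functions typically fail to be Lipschitz near a polynomial with a multiple active root.

Burke and Overton [1], building on a technique of Levantovskii [2], showed that $\mathbf a$ is nevertheless subdifferentially regular. Burke, Lewis and Overton shortened the analysis at $(z-\lambda)^n$ by means of the Gauss–Lucas theorem [3], and carried that part of the theory over to convex generators [4]. Burke and Eaton [5, Theorem 6.2] then proved the regularity theorem stated in the abstract, and later applied it to eigenvalues [6]. Their proof is the only one we know of. It starts from the one-root formula of [4], extends it to several roots, and computes the regular subdifferential at every nearby polynomial. It then passes to the limit along each pattern in which the roots can split, using varying inner products and the convergence of the associated adjoint maps.

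The proof given here consists of two estimates. The first bounds the subderivative at $p$ from below, using Vieta's formulas and Taylor's theorem. The second shows that this bound is also an asymptotic upper bound at polynomials tending to $p$. For this we take any two roots $a,b$ near a multiple active root, add a multiple of $f'(a)f'(b)$ to the factor $(z-a)(z-b)$, and otherwise only translate roots. Regularity follows at once from the two estimates. No subdifferential is computed along the way, and no splitting patterns, adjoints or Gauss–Lucas theorem are needed.

We use no result from [1–6], but several ideas have earlier sources. The formulas for the subderivative and subdifferential are those of [1,4,5], and the conditions on the coefficients that appear in them go back to [2,7]. The local factorization is that of [1, Lemma 1.4]. Splitting a multiple root tangentially to a level curve of $f$, with compensating translations, is the device of [4] and [5, Theorem 3.2]. Bounding roots through the sum of their squares is classical for real-rooted polynomials; see [8, Lemma 2.4]. Deducing regularity from semicontinuity of tangent cones or subderivatives is standard [9, Chapters 6 and 8]. The ingredient that we believe to be new is the perturbation of two *distinct* roots in Lemma 4.1.

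Section 2 fixes the hypothesis and the coordinates. Sections 3 and 4 contain the two estimates, and Section 5 proves the theorem. Section 6 treats convex generators with corners, and with them the radius.

Our terminology follows [9]. Let $h$ be finite and continuous near a point $x$ of a Euclidean space. Its *subderivative*
$$\mathrm dh(x)(v)=\liminf_{t\downarrow0,\ v'\to v}\frac{h(x+tv')-h(x)}{t}$$
is lower semicontinuous in $v$. Its *regular subdifferential* is
$$\hat\partial h(x)=\{y\mid \langle y,v\rangle\le \mathrm dh(x)(v)\text{ for all }v\};$$
see [9, Exercise 8.4]. Consider sequences $x^\nu\to x$ and $y^\nu\in\hat\partial h(x^\nu)$. The limits of such $y^\nu$ form the *subdifferential* $\partial h(x)$, and the limits of $\beta_\nu y^\nu$ with $\beta_\nu\downarrow0$ form the *horizon subdifferential* $\partial^\infty h(x)$. The *horizon cone* $C^\infty$ of a nonempty set $C$ consists of the limits of $\beta_\nu y^\nu$ with $y^\nu\in C$ and $\beta_\nu\downarrow0$. As in [5], $h$ is *subdifferentially regular* at $x$ if
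$$\partial h(x)=\hat\partial h(x)\quad\text{and}\quad\partial^\infty h(x)=\hat\partial h(x)^\infty .$$

We give $\mathcal P^n$ any real inner product, and $\mathbb C$ the inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Derivatives of $f$ are real derivatives: $f'(\lambda)\in\mathbb C$ is the gradient and $f''(\lambda;\cdot,\cdot)$ is the Hessian form.

## 2. Max root functions and factorization

Throughout, $f:\mathbb C\to\mathbb R$ is continuous, as every finite convex function is. By continuity of the roots, $\mathbf f$ is continuous on each $\mathcal M^k$. Our hypothesis at an active root $\lambda$ is the following.

**(S)** $f$ is twice differentiable near $\lambda$, $f''$ is continuous at $\lambda$, and $f'(\lambda)\ne0$.

Under (S), put
$$g=f'(\lambda),\qquad \kappa=f''(\lambda;\mathrm ig,\mathrm ig).$$
Expand $w\in\mathcal P^{k-1}$ as $w=\sum_{s=1}^k\omega_s(z-\lambda)^{k-s}$, with $\omega_s=0$ for $s>k$, and define
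$$\varphi_{k,\lambda}(w)=\begin{cases}\dfrac{\rho\kappa-\langle g,\omega_1\rangle}{k}&\text{if }\omega_2=\rho g^2\text{ with }\rho\ge0,\text{ and }\omega_s=0\text{ for }s\ge3,\\[2mm]+\infty&\text{otherwise.}\end{cases}\tag{1}$$
Replacing $\rho$ by $\operatorname{Re}(\omega_2/g^2)$ in the fraction gives a real linear minorant of $\varphi_{k,\lambda}$.

Now fix $p\in\mathcal M^n$ with distinct roots $\lambda_1,\dots,\lambda_m$, and write
$$p=c\prod_{j=1}^m p_j,\qquad p_j=(z-\lambda_j)^{n_j},\qquad \mathcal I=\{j\mid f(\lambda_j)=\mathbf f(p)\}.$$
Consider the map $(u_0,\dots,u_m)\mapsto c(1+u_0)\prod_j(p_j+u_j)$ from $\mathbb C\times\prod_j\mathcal P^{n_j-1}$ to $\mathcal P^n$. Its derivative at $0$ sends $(\omega_0,w_1,\dots,w_m)$ to
$$v=p\Big(\omega_0+\sum_{j=1}^m\frac{w_j}{p_j}\Big).\tag{2}$$
This derivative is bijective, because (2) is the partial fraction expansion of $v/p$. By the inverse function theorem, each $q$ near $p$ factors as $q=c(q)\prod_j\pi_j(q)$, where $\pi_j(q)$ is monic of degree $n_j$ and depends smoothly on $q$. Moreover $\pi_j(p)=p_j$, and
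$$\pi_j(p+tv')=p_j+tw_j+o(t)\qquad\text{as }t\downarrow0,\ v'\to v.\tag{3}$$

## 3. A lower bound for the subderivative

**Lemma 3.1.** *Assume (S) at $\lambda$, and let $w\in\mathcal P^{k-1}$ and $\eta\in\mathbb R$. Suppose that along some sequence $t\downarrow0$ there are monic polynomials $q$ of degree $k$ with*
$$q=(z-\lambda)^k+tw+o(t),\qquad \mathbf f(q)\le f(\lambda)+t\eta .$$
*Then $\varphi_{k,\lambda}(w)\le\eta$.*

**Proof.** Write the roots of $q$ as $\lambda+g\zeta_l$, where $\zeta_l=x_l+\mathrm iy_l\to0$ for $l=1,\dots,k$. Vieta's formulas give
$$g\sum_l\zeta_l=-t\omega_1+o(t),\qquad g^2\sum_l\zeta_l^2=-2t\omega_2+o(t).\tag{4}$$
Taylor's theorem gives, for each $l$,
$$|g|^2x_l+\tfrac12f''(\lambda;g\zeta_l,g\zeta_l)+o(|\zeta_l|^2)\le t\eta.\tag{5}$$

Let $S=\sum_l|\zeta_l|^2$. By (5), each $x_l$ is at most a constant times $t+S$. By (4), $\sum_lx_l=O(t)$. Hence $|x_l|=O(t+S)$ for every $l$, and by (4) again,
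$$S=2\sum_lx_l^2-\operatorname{Re}\sum_l\zeta_l^2=O\big((t+S)^2\big)+O(t).$$
Since $t+S\to0$, this forces $S=O(t)$. Thus $x_l=O(t)$ and $y_l=O(t^{1/2})$.

For $3\le s\le k$, the coefficient $t\omega_s+o(t)$ of $(z-\lambda)^{k-s}$ in $q$ is therefore $O(t^{s/2})$, so $\omega_s=0$. Also $\zeta_l^2=-y_l^2+o(t)$, so (4) yields
$$\sum_ly_l^2=2t\rho+o(t),\qquad\text{where }\rho=\omega_2/g^2 .$$
In particular $\rho$ is real and nonnegative. Finally, $f''(\lambda;g\zeta_l,g\zeta_l)=\kappa y_l^2+o(t)$ and $|g|^2x_l=\langle g,g\zeta_l\rangle$. Summing (5) over $l$, dividing by $t$ and passing to the limit gives $-\langle g,\omega_1\rangle+\rho\kappa\le k\eta$. $\square$

## 4. An upper bound at nearby polynomials

A *path* is a family $q_t$ of polynomials of fixed positive degree, depending smoothly on a real parameter $t$ near $0$. Its *velocity* $\dot q_0$ is its derivative at $t=0$, and its *rate* is
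$$D(q_t)=\limsup_{t\downarrow0}\frac{\mathbf f(q_t)-\mathbf f(q_0)}{t}.$$
By the definition of the subderivative,
$$\mathrm d\mathbf f(q_0)(\dot q_0)\le D(q_t).\tag{6}$$
If $q_t=\prod_jq_{j,t}$ is a product of paths, then $\mathbf f(q_t)=\max_j\mathbf f(q_{j,t})$, so by continuity
$$D(q_t)=\max\{D(q_{j,t})\mid \mathbf f(q_{j,0})=\mathbf f(q_0)\}.\tag{7}$$
We may therefore build paths one factor at a time. The essential case is that of a quadratic factor.

**Lemma 4.1.** *Assume (S) at $\lambda$, and let $\delta\in\mathbb C$ and $\rho\ge0$. For $a,b$ near $\lambda$, define*
$$Q^{a,b}_t(z)=(z-a-t\delta)(z-b-t\delta)+t\rho f'(a)f'(b).$$
*Then, along any sequence $(a,b)\to(\lambda,\lambda)$,*
$$\limsup D(Q_t^{a,b})\le\langle g,\delta\rangle+\tfrac12\rho\kappa .$$

**Proof.** It suffices to treat sequences with $a=b$ throughout and sequences with $a\neq b$ throughout.

If $a=b$, the roots are $a+t\delta\pm\mathrm i\sqrt{t\rho}\,f'(a)$. Since $\mathrm if'(a)$ is orthogonal to $f'(a)$, Taylor's theorem at $a$ gives
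$$D(Q_t^{a,a})=\langle f'(a),\delta\rangle+\tfrac12\rho f''\big(a;\mathrm if'(a),\mathrm if'(a)\big),$$
which converges to the stated bound.

If $a\ne b$, both roots are smooth in $t$ near $0$. The rate is the derivative of $f$ along one of them, and that root is active at $t=0$. By symmetry we may assume it is the root starting at $a$, so $f(a)\ge f(b)$. Implicit differentiation shows that its velocity is $\delta+\rho f'(a)f'(b)/(b-a)$. With $u=(b-a)/|b-a|$, it follows that
$$D(Q_t^{a,b})=\langle f'(a),\delta\rangle+\rho|f'(a)|^2\theta,\qquad\text{where }\ \theta=\operatorname{Re}\frac{f'(b)}{b-a}=\frac{\langle f'(b),u\rangle}{|b-a|}.$$
We must show that $\limsup\theta\le\kappa/(2|g|^2)$. By Taylor's theorem at $b$, there is a point $\xi$ on the segment $[a,b]$ with
$$0\le\frac{f(a)-f(b)}{|b-a|^2}=-\theta+\tfrac12f''(\xi;u,u).\tag{8}$$
So $\theta$ is bounded above. If $\theta^*=\limsup\theta$ is $-\infty$, we are done. Otherwise pass to a subsequence on which $\theta\to\theta^*$ and $u\to u^*$. Then $\langle g,u^*\rangle=\lim\theta|b-a|=0$, so $u^*=\pm\mathrm ig/|g|$. Now (8) gives $\theta^*\le\kappa/(2|g|^2)$. $\square$

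**Lemma 4.2.** *Assume (S) at $\lambda$, and let $\varphi_{k,\lambda}(w)<\infty$. Let $q^\nu\to(z-\lambda)^k$ be monic of degree $k$. Then there are paths $q^\nu_t$ with*
$$q_0^\nu=q^\nu,\qquad \dot q^\nu_0\to w,\qquad \limsup_{\nu}D(q^\nu_t)\le\varphi_{k,\lambda}(w).$$

**Proof.** By (1), $w=\omega_1(z-\lambda)^{k-1}+\rho g^2(z-\lambda)^{k-2}$ with $\rho\ge0$, and $\rho=0$ if $k=1$. Put
$$\sigma=\rho\kappa g/|g|^2,\qquad \alpha=(\sigma-\omega_1)/k,\qquad \delta=\alpha-\sigma/2,$$
so that
$$\langle g,\alpha\rangle=\langle g,\delta\rangle+\tfrac12\rho\kappa=\varphi_{k,\lambda}(w),\qquad 2\delta+(k-2)\alpha=-\omega_1.\tag{9}$$
Let $a_1,\dots,a_k$ be the roots of $q^\nu$, repeated by multiplicity and listed in any order. They tend to $\lambda$ as $\nu\to\infty$. For large $\nu$, take $q_t^\nu=z-a_1-t\alpha$ if $k=1$, and otherwise
$$q^\nu_t=Q^{a_1,a_2}_t\prod_{l=3}^k(z-a_l-t\alpha).$$
Each linear factor has rate $\langle f'(a_l),\alpha\rangle\to\langle g,\alpha\rangle$. The bound on the rates thus follows from (7), (9) and Lemma 4.1.

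If $k=1$, the velocity is $-\alpha=w$. If $k\ge2$, the product rule and (9) give
$$\dot q_0^\nu\to-\big(2\delta+(k-2)\alpha\big)(z-\lambda)^{k-1}+\rho g^2(z-\lambda)^{k-2}=w.\qquad\square$$

## 5. Subdifferential regularity

The next theorem contains [5, Theorem 6.2].

**Theorem 5.1.** *Let $f:\mathbb C\to\mathbb R$ be continuous, let $p\in\mathcal M^n$, and assume (S) at every active root of $p$. Then $\mathbf f$ is subdifferentially regular at $p$. Moreover, for $v$ as in (2),*
$$\mathrm d\mathbf f(p)(v)=\max_{j\in\mathcal I}\varphi_{n_j,\lambda_j}(w_j).\tag{10}$$

**Proof.** Denote the right side of (10) by $\varphi(v)$.

*Lower bound.* Let $\eta>\mathrm d\mathbf f(p)(v)$ be real. Then $\mathbf f(p+tv')\le\mathbf f(p)+t\eta$ along some sequence $t\downarrow0$, $v'\to v$. By (3), Lemma 3.1 applies to the factor $\pi_j(p+tv')$ for each $j\in\mathcal I$, so $\varphi(v)\le\eta$. Hence $\mathrm d\mathbf f(p)\ge\varphi$.

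*Upper bound.* Let $\varphi(v)<\infty$ and $p^\nu\to p$. For $j\in\mathcal I$, take the paths of Lemma 4.2 that start at $\pi_j(p^\nu)$ and have velocities tending to $w_j$. For $j\notin\mathcal I$, take the paths $\pi_j(p^\nu)+tw_j$. Multiply these $m$ paths together and by the scalar $c(p^\nu)(1+t\omega_0)$. The resulting path starts at $p^\nu$, and by the product rule and (2) its velocity $v^\nu$ tends to $v$. For large $\nu$, no factor $\pi_j(p^\nu)$ with $j\notin\mathcal I$ contains an active root of $p^\nu$. So (6) and (7) give
$$v^\nu\to v,\qquad\limsup_\nu\mathrm d\mathbf f(p^\nu)(v^\nu)\le\varphi(v).\tag{11}$$
Taking $p^\nu=p$ and using the lower semicontinuity of $\mathrm d\mathbf f(p)$, we obtain (10). Since $\varphi$ has a linear minorant, $\hat\partial\mathbf f(p)$ contains some point $y_0$.

*Regularity.* Let $p^\nu\to p$, $y^\nu\in\hat\partial\mathbf f(p^\nu)$ and $\beta_\nu y^\nu\to y$, where either $\beta_\nu\equiv1$ or $\beta_\nu\downarrow0$. Put $\beta=\lim\beta_\nu$. Since $\langle y^\nu,v^\nu\rangle\le\mathrm d\mathbf f(p^\nu)(v^\nu)$, (11) gives
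$$\langle y,v\rangle=\lim_\nu\beta_\nu\langle y^\nu,v^\nu\rangle\le\beta\varphi(v)\qquad\text{whenever }\varphi(v)<\infty.\tag{12}$$
If $\beta=1$, this says that $y\in\hat\partial\mathbf f(p)$. If $\beta=0$, it shows that $y_0+sy\in\hat\partial\mathbf f(p)$ for all $s>0$, so $y\in\hat\partial\mathbf f(p)^\infty$. Thus $\partial\mathbf f(p)\subset\hat\partial\mathbf f(p)$ and $\partial^\infty\mathbf f(p)\subset\hat\partial\mathbf f(p)^\infty$. The reverse inclusions follow from the definitions with $p^\nu=p$. $\square$

The subgradients were not needed in the proof, but they can now be read off; compare [5, Theorem 5.3 and Proposition 5.5]. Write $g_j,\kappa_j,\omega_{js}$ for the quantities $g,\kappa,\omega_s$ attached to $\lambda_j$ and $w_j$. Each $y\in\mathcal P^n$ has unique coordinates $\mu_0,\mu_{js}\in\mathbb C$ such that, for all $v$ as in (2),
$$\langle y,v\rangle=\langle\mu_0,\omega_0\rangle+\sum_{j=1}^m\sum_{s=1}^{n_j}\langle\mu_{js},\omega_{js}\rangle .$$

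**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, $y\in\partial\mathbf f(p)$ if and only if $\mu_0=0$, $\mu_{js}=0$ for all $j\notin\mathcal I$ and all $s$, and there are $\gamma_j\ge0$ $(j\in\mathcal I)$ with sum $1$ such that*
$$\mu_{j1}=-\frac{\gamma_j}{n_j}g_j\qquad\text{and, if }n_j\ge2,\qquad\langle\mu_{j2},g_j^2\rangle\le\frac{\gamma_j}{n_j}\kappa_j .$$
*The same conditions with all $\gamma_j=0$ describe $\partial^\infty\mathbf f(p)$.*

**Proof.** By the preceding proof, the two sets are described by the inequality $\langle y,v\rangle\le\beta\varphi(v)$ in (12), with $\beta=1$ and $\beta=0$ respectively. As $\varphi$ does not depend on $\omega_0$ or on $w_j$ for $j\notin\mathcal I$, the corresponding coordinates of $y$ must vanish. For $j\in\mathcal I$, substitute
$$\omega_{j1}=\rho_j\kappa_jg_j/|g_j|^2-n_j\alpha_j,\qquad \omega_{j2}=\rho_jg_j^2,$$
where $\alpha_j\in\mathbb C$ and $\rho_j\ge0$ are arbitrary, except that $\rho_j=0$ if $n_j=1$. The inequality becomes
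$$\sum_{j\in\mathcal I}\langle-n_j\mu_{j1},\alpha_j\rangle+\sum_{j\in\mathcal I,\ n_j\ge2}\rho_j\Big(\langle\mu_{j2},g_j^2\rangle+\frac{\kappa_j\langle\mu_{j1},g_j\rangle}{|g_j|^2}\Big)\le\beta\max_{j\in\mathcal I}\langle g_j,\alpha_j\rangle .$$
A linear form lies below the maximum of finitely many linear forms exactly when it is a convex combination of them. So the inequality with all $\rho_j=0$ says that $-n_j\mu_{j1}=\gamma_jg_j$, with $\gamma_j\ge0$ and $\sum\gamma_j=\beta$. Given this, the full inequality holds exactly when the coefficient of each $\rho_j$ is nonpositive. $\square$

## 6. Corners and the radius mapping

Theorem 5.1 covers the abscissa on all of $\mathcal M^n$. It covers the radius wherever $\mathbf r(p)>0$, with $g_j=\lambda_j/|\lambda_j|$ and $\kappa_j=1/|\lambda_j|$. The remaining case, $p=cz^n$, falls under the following condition, for which both estimates are easier.

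**(C)** $f$ is convex, and $\partial f(\lambda)$ contains two elements that are linearly independent over $\mathbb R$.

For finite convex $f$ this is implied by condition (B) of [5], under which that paper computes the subderivative and the regular subdifferential. Recall that the directional derivative of a finite convex function satisfies
$$f'(a;\alpha)=\max_{g\in\partial f(a)}\langle g,\alpha\rangle=\inf_{t>0}\frac{f(a+t\alpha)-f(a)}{t}.$$
The last expression shows that it is upper semicontinuous in $a$. Under (C), replace (1) by
$$\varphi_{k,\lambda}(w)=\begin{cases}f'(\lambda;-\omega_1)/k&\text{if }\omega_s=0\text{ for }s\ge2,\\+\infty&\text{otherwise.}\end{cases}$$

**Theorem 6.1.** *Let $f:\mathbb C\to\mathbb R$ be convex, and suppose that each active root of $p\in\mathcal M^n$ satisfies (S) or (C). Then (10) holds and $\mathbf f$ is subdifferentially regular at $p$. In particular, $\mathbf r$ is subdifferentially regular on $\mathcal M^n$.*

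**Proof.** The proof of Theorem 5.1 uses (S) only through Lemmas 3.1 and 4.2 and the existence of a linear minorant of $\varphi_{k,\lambda}$. Under (C), any subgradient of $f$ at $\lambda$ provides such a minorant. It remains to check the two lemmas.

For Lemma 3.1, write the roots of $q$ as $\lambda+\zeta_l$, so that $\sum_l\zeta_l=-t\omega_1+o(t)$. Every $g\in\partial f(\lambda)$ satisfies
$$\langle g,\zeta_l\rangle\le f(\lambda+\zeta_l)-f(\lambda)\le t\eta.$$
Summing over $l$ gives $\langle g,-\omega_1\rangle\le k\eta$ in the limit, so $f'(\lambda;-\omega_1)\le k\eta$. The numbers $\langle g,\zeta_l\rangle$ are at most $t\eta$ and have sum $O(t)$, so each is $O(t)$. Two independent choices of $g$ give $\zeta_l=O(t)$, and Vieta's formulas then give $\omega_s=0$ for $s\ge2$.

For Lemma 4.2, take $q^\nu_t(z)=q^\nu(z-t\alpha)$ with $\alpha=-\omega_1/k$. The velocities tend to $\omega_1(z-\lambda)^{k-1}=w$. By (7), the rate is at most $\max_lf'(a_l;\alpha)$, where the $a_l\to\lambda$ are the roots of $q^\nu$. The upper limit of the rates is therefore at most $f'(\lambda;\alpha)=\varphi_{k,\lambda}(w)$.

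Finally, $|\cdot|$ satisfies (C) at $0$ and (S) everywhere else. $\square$

At $p=cz^n$, formula (10) shows that $\partial\mathbf r(p)$ consists of those $y$ with $\mu_0=0$ and $|\mu_{11}|\le1/n$. Together with Corollary 5.2, this recovers [5, Theorem 7.3].
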